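# One Supermartingale, One Scalar Potential: A Short Proof of Nash Certification in Low-Rank Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A bonus built from learned features must be large enough to cover model error and small enough to vanish on average. Anonymous (2027) establishes both properties for DRep-ZS, a learner for discounted zero-sum low-rank Markov games. That proof uses two-sided covariance concentration, two one-step-back inequalities, and a matrix potential in the true features. We prove the same theorem for the same algorithm without these steps. One scalar supermartingale supplies every statistical estimate. Cauchy–Schwarz in the empirical covariance makes the certificate valid, and a scalar telescoping sum makes it shrink. The bound keeps its dependence on all parameters, including logarithms and oracle tolerances. The sufficient algorithmic constants fall from $(64,32,64,12)$ to $(2,1,2,3)$.

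## 1 Introduction

DRep-ZS returns a policy pair together with a computable upper bound on its true Nash gap. Theorem 9 of Anonymous (2027), which we call the *source paper*, shows that this certificate is valid and that its average over $N$ rounds is $\widetilde O(N^{-1/2})$, up to oracle errors. How much must be known about the changing features to reach this conclusion?

The source proof works with three covariance matrices: the empirical covariance of the learned features, its population counterpart, and a population covariance of the true features. A net argument compares the first two in every direction. Each population covariance needs its own one-step-back inequality, and a log-determinant potential tracks the third.

Less is needed. Let $e_n(s)$ be the largest total-variation error of the fitted kernel $\widehat P_n$ at state $s$. The bonus $\widehat b_n$ enters our argument through its sup norm and two facts:

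$$
\underbrace{\widehat P_ne_n\le \widehat b_n\ \text{ pointwise}}_{\text{validity}},
\qquad
\underbrace{S_n[\widehat b_n^2]\le 20d\alpha_n^2}_{\text{decay}} .
$$

Here $d$ is the feature dimension, $\alpha_n$ is the bonus scale, and $S_n$ sums expectations over the first $n$ sampling distributions. The proof has three parts.

- **One statistical event.** A single supermartingale bounds the model error at the observed contexts, its population version, and the second moment of the bonus (Lemma 4).
- **Validity in the empirical geometry.** We treat the two probe transitions of a round as one observation. The likelihood then controls the empirical norm that the bonus uses, so no covariances need to be compared (Proposition 5).
- **Decay without true features.** One measure of mass $d$ dominates all state occupancies. This reduces the summation over rounds to a scalar inequality at each state (Lemma 6).

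**Closest related work.** The source proof is the only earlier proof of this theorem that we know. It adapts the REP-UCB analysis of Uehara et al. (2022), whose covariance, one-step-back, and potential steps also appear in recent work such as Zhou et al. (2026). The algorithm, the theorem, and the crossing argument of Lemma 2 belong to the source paper.

Our tools also have precedents. Huang et al. (2023) validate a bonus for predictive state representations through errors at observed histories. Huang & Cheng (2026) bound next-step model error by a radius defined from fitted expectations at observed inputs. Proposition 5 applies the same principle to the elliptical bonus. Their near-optimal rates concern a different algorithm for episodic MDPs and do not bound the DRep-ZS certificate.

The square-root likelihood argument is classical (Zhang, 2006; Agarwal et al., 2020). Averaging over directions to control a covariance from below appears in Oliveira (2016), and Ziemann (2025) averages over nested ellipsoids. The dominating measure comes from a barycentric spanner (Awerbuch & Kleinberg, 2008; Chen & Jiang, 2019), and the scalar potential is a regularized form of the coverability argument of Xie et al. (2023). Our contribution is to combine these ideas into a short proof that loses nothing in the stated bound.

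Beyond elementary calculus and linear algebra, we quote only Ville's inequality (Ville, 1939): a nonnegative supermartingale started at $z_0>0$ ever reaches $z_0/\delta$ with probability at most $\delta$.

## 2 Games, Models, and Oracles

The game has a finite state space $\mathcal S$, a finite joint-action set $\mathcal Z=\mathcal A\times\mathcal B$ of size $J$, and an unknown kernel $P^\star$. The discount $\gamma\in(0,1)$, the initial law $d_0$, and the reward $r:\mathcal S\times\mathcal Z\to[0,1-\gamma]$ are known. A *context* is a pair $x=(s,z)$, and $Pg(x):=\sum_{s'}P(s'\mid x)g(s')$.

For a stationary joint policy $\kappa$, let $V^\kappa_{P,c}$ be the discounted value function of payoff $c$ under $P$, and put $v^\kappa_{P,c}:=\mathbb E_{d_0}V^\kappa_{P,c}$. Values are linear and monotone in $c$. The Nash gap of a stationary pair is

$$
\mathrm{Gap}(\pi,\nu):=\max_{\pi'}v^{\pi',\nu}_{P^\star,r}-\min_{\nu'}v^{\pi,\nu'}_{P^\star,r}.
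$$

We use the assumptions of the source paper.

**Assumption A (Realizable low-rank class).** *The learner knows a finite set $\mathcal M$ of pairs $(\mu,\phi)$ of $\mathbb R^d$-valued maps. Each pair defines a stochastic kernel $P(s'\mid x)=\mu(s')^\top\phi(x)$ and satisfies $\|\phi(x)\|_2\le1$ and $\|\sum_s\mu(s)g(s)\|_2\le\sqrt d$ for all $g:\mathcal S\to[0,1]$. One of these kernels is $P^\star$.*

**Assumption B (Access).** *The learner can reset independently to $d_0$. Given the past and the current context $x$, each successor has law $P^\star(\cdot\mid x)$. An estimation oracle maximizes log likelihood over $\mathcal M$ up to a prescribed deterministic tolerance. Given a kernel $P$, a bounded payoff $c$, and a possibly history-dependent $\eta\ge0$, a planning oracle returns $(\pi^\circ,\nu^\circ,v^\circ)$ with*

$$
v^{\pi,\nu^\circ}_{P,c}-\eta\le v^\circ\le v^{\pi^\circ,\nu}_{P,c}+\eta\qquad\text{for all }\pi,\nu. \tag{1}
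$$

The true state occupancy of $\kappa$ is $p^\kappa(s):=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr_{P^\star,\kappa}(s_t=s)$. A roll-in that stops before each transition with probability $1-\gamma$ samples from it. For any function $g$ of the state, the definition gives

$$
v^\kappa_{P^\star,g}=\frac{\mathbb E_{p^\kappa}g}{1-\gamma},
\qquad
(1-\gamma)d_0\le p^\kappa\le(1-\gamma)d_0+\gamma\max_xP^\star(\cdot\mid x). \tag{2}
$$

We also need the standard simulation inequality (Kearns & Singh, 2002).

**Lemma 1 (Changing the kernel).** *Suppose $0\le c\le\bar c$ and $\frac12\|P(\cdot\mid s,z)-P'(\cdot\mid s,z)\|_1\le e(s)$ for all $(s,z)$. Then*

$$
|v^\kappa_{P,c}-v^\kappa_{P',c}|\le\frac{\gamma\bar c}{1-\gamma}\,v^\kappa_{P',e}.
$$

*Proof.* Put $V=V^\kappa_{P,c}$. Subtracting the two Bellman equations shows that $V-V^\kappa_{P',c}$ is the value function of the payoff $\gamma(P-P')V$ under $P'$. Since $0\le V\le\bar c/(1-\gamma)$, this payoff is at most $\gamma\bar c\,e/(1-\gamma)$ in absolute value. □

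## 3 DRep-ZS: The Learner and Its Certificate

### 3.1 Parameters and rounds

Fix $\delta\in(0,1)$, likelihood tolerances $\tau_n\ge0$, and planning tolerances $\eta_n\ge0$. The parameters are

$$
L_n=\log\frac{c_0|\mathcal M|(n+1)}{\delta},\qquad \overline L_n=L_n+\max_{t\le n}\tau_t,
$$

$$
\lambda_n=c_\lambda\max\{1,d\overline L_n\},\qquad
\alpha_n=c_\alpha\sqrt{(J+d^2)\overline L_n},\qquad
\zeta_n=c_\zeta\sqrt{\frac{J\overline L_n}{n(1-\gamma)}} .
$$

We allow any constants with

$$
c_0\ge2,\qquad c_\lambda\ge1,\qquad c_\alpha\ge\max\{2,\sqrt{c_\lambda}\},\qquad c_\zeta\ge\sqrt8. \tag{3}
$$

This range contains the source paper's choice $(64,32,64,12)$, as well as $(2,1,2,3)$. Because $L_n\ge\log4>1$,

$$
\lambda_n=c_\lambda d\overline L_n\ge1,\qquad 4J\overline L_n+d\lambda_n\le\alpha_n^2. \tag{4}
$$

Let $\kappa_0$ be uniform and write $p_n:=p^{\kappa_n}$. Round $n\ge1$ has four steps.

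1. **Sample.** Roll in to $s_n\sim p_{n-1}$. Play two independent uniform joint actions $z_n,z_n'$ in succession, reaching $s_n'$ and then $s_n''$. Write $x_n=(s_n,z_n)$ and $y_n=(s_n',z_n',s_n'')$.

2. **Fit.** Obtain $(\widehat\mu_n,\widehat\phi_n)\in\mathcal M$ whose kernel $\widehat P_n$ maximizes, up to $\tau_n$,
$$
\mathcal L_n(P)=\sum_{i=1}^n\big[\log P(s_i'\mid x_i)+\log P(s_i''\mid s_i',z_i')\big].
$$
Set
$$
\widehat\Sigma_n=\lambda_nI+\sum_{i=1}^n\widehat\phi_n(x_i)\widehat\phi_n(x_i)^\top,\qquad
\widehat b_n(x)=\alpha_n\|\widehat\phi_n(x)\|_{\widehat\Sigma_n^{-1}}.
$$

3. **Plan.** Call the planner on $\widehat P_n$ with tolerance $\eta_n$. The payoff $r+\widehat b_n$ yields $(\pi_n^+,\nu_n^+,\overline v_n)$, and $r-\widehat b_n$ yields $(\pi_n^-,\nu_n^-,\underline v_n)$.

4. **Cross.** Record the pair $(\pi_n^-,\nu_n^+)$ with certificate $\widehat\Delta_n=\overline v_n-\underline v_n+2\zeta_n+2\eta_n$. Set $\kappa_n=(\pi_n^+,\nu_n^-)$.

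After $N$ rounds, the output $(\widehat\pi,\widehat\nu)$ is a recorded pair with the smallest certificate.

### 3.2 The crossings reduce the game to one bonus value

The following reduction is Lemmas 5 and 7 of the source paper. We include its proof for completeness.

**Lemma 2 (Crossings).** *Suppose that every stationary joint policy $\kappa$ satisfies*

$$
|v^\kappa_{P^\star,r}-v^\kappa_{\widehat P_n,r}|\le v^\kappa_{\widehat P_n,\widehat b_n}+\zeta_n. \tag{5}
$$

*Then $\mathrm{Gap}(\pi_n^-,\nu_n^+)\le\widehat\Delta_n\le2v^{\kappa_n}_{\widehat P_n,\widehat b_n}+2\zeta_n+4\eta_n$.*

*Proof.* By (5) and (1), all $\pi,\nu$ satisfy

$$
v^{\pi,\nu_n^+}_{P^\star,r}\le\overline v_n+\eta_n+\zeta_n,\qquad
v^{\pi_n^-,\nu}_{P^\star,r}\ge\underline v_n-\eta_n-\zeta_n.
$$

Subtracting gives the first inequality. For the second, (1) at the pair $\kappa_n$ gives $\overline v_n\le v^{\kappa_n}_{\widehat P_n,r+\widehat b_n}+\eta_n$ and $\underline v_n\ge v^{\kappa_n}_{\widehat P_n,r-\widehat b_n}-\eta_n$. Subtract again. □

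It remains to prove (5) and to sum the values $v^{\kappa_n}_{\widehat P_n,\widehat b_n}$.

## 4 Statistical Guarantees: Validity and Decay

### 4.1 One event controls the model and the bonus

Under a kernel $P$, the observation $y=(s',z',s'')$ that follows a context $x$ has law

$$
Q_P(y\mid x):=J^{-1}P(s'\mid x)P(s''\mid s',z').
$$

Define its squared Hellinger error, the one-step total-variation error, and the statewise error by

$$
H_P(x):=1-\sum_y\sqrt{Q_P(y\mid x)Q_{P^\star}(y\mid x)},
$$

$$
f_P(x):=\tfrac12\|P(\cdot\mid x)-P^\star(\cdot\mid x)\|_1,\qquad e_P(s):=\max_zf_P(s,z).
$$

All three lie in $[0,1]$. The two-step error controls both the present error and the next-step error as predicted by $P$ itself.

**Lemma 3 (Two probes as one observation).** *At every context, $f_P^2\le2H_P$ and $(Pe_P)^2\le2JH_P$.*

*Proof.* Let $a(x):=\sum_{s'}\sqrt{P(s'\mid x)P^\star(s'\mid x)}\in[0,1]$. Factor $P-P^\star$ as a difference of squares. Cauchy–Schwarz then gives $f_P^2\le\frac14(2-2a)(2+2a)=1-a^2$.

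Fix $x$, and write $q=P(\cdot\mid x)$ and $q^\star=P^\star(\cdot\mid x)$. Then

$$
1-H_P(x)=\frac1J\sum_{s',z'}\sqrt{q(s')q^\star(s')}\,a(s',z')\le a(x),
$$

so $f_P^2\le2(1-a)\le2H_P$. Next, evaluating $q,q^\star$ at $s'$ and $a,f_P$ at $(s',z')$,

$$
(Pe_P)(x)^2\le\sum_{s',z'}qf_P^2\le\sum_{s',z'}q(1-a^2)\le\sum_{s',z'}\big(q+q^\star-2a\sqrt{qq^\star}\big)=2JH_P(x).
$$

The first step uses Jensen's inequality and bounds a maximum by a sum. The third is $(a\sqrt q-\sqrt{q^\star})^2\ge0$. □

Abbreviate $H_n=H_{\widehat P_n}$ and $e_n=e_{\widehat P_n}$. For a scalar or matrix function $g$ of the context, define the observed and predictable sums

$$
\widehat S_n[g]:=\sum_{i=1}^ng(x_i),\qquad
S_n[g]:=\sum_{i=0}^{n-1}\mathbb E_{s\sim p_i,\;z\sim\mathrm{Unif}(\mathcal Z)}\,g(s,z).
$$

**Lemma 4 (The statistical event).** *There is an event $\mathcal E$ of probability at least $1-\delta/2$ on which, for all $n\ge1$,*

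$$
2\widehat S_n[H_n]+S_n[H_n]\le4\overline L_n,\qquad S_n[\widehat b_n^2]\le20d\alpha_n^2. \tag{6}
$$

*Proof.* Fix $m=(\mu,\phi)\in\mathcal M$ with kernel $P$, and fix $\theta$ in the unit ball of $\mathbb R^d$. Put $Y=H_P+(\theta^\top\phi)^2\in[0,2]$. Let $\mathcal F_i$ be the history through round $i$, and define

$$
Z_n(m,\theta):=\prod_{i=1}^n
\left[\sqrt{\frac{Q_P(y_i\mid x_i)}{Q_{P^\star}(y_i\mid x_i)}}\,\exp\big(H_P(x_i)\big)\right]
\exp\Big(\tfrac14\mathbb E[Y(x_i)\mid\mathcal F_{i-1}]-\tfrac12Y(x_i)\Big).
$$

The denominators are almost surely positive. Given $\mathcal F_{i-1}$ and $x_i$, the bracket has mean $(1-H_P(x_i))\exp(H_P(x_i))\le1$. Given $\mathcal F_{i-1}$, the other factor has mean at most one, because $\exp(-u)\le1-u/2$ on $[0,1]$. Hence $Z_n(m,\theta)$ is a nonnegative supermartingale started at one.

Let $\mathbb E_\theta$ denote the uniform average over the unit ball. Ville's inequality gives an event $\mathcal E$ of probability at least $1-\delta/2$ on which

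$$
\sum_{m\in\mathcal M}\big(Z_n(m,0)+\mathbb E_\theta Z_n(m,\theta)\big)\le\frac{4|\mathcal M|}{\delta}\le\exp(L_n)
\qquad\text{for all }n\ge1. \tag{7}
$$

Work on $\mathcal E$, fix $n$, and take $m$ to be the fitted model. Set

$$
G=S_n[\widehat\phi_n\widehat\phi_n^\top],\qquad
\widehat G=\widehat S_n[\widehat\phi_n\widehat\phi_n^\top],\qquad
D=\tfrac14G-\tfrac12\widehat G.
$$

Realizability gives $\mathcal L_n(\widehat P_n)-\mathcal L_n(P^\star)\ge-\tau_n$, so

$$
\log Z_n(m,\theta)\ge-\tfrac12\tau_n+\tfrac12\widehat S_n[H_n]+\tfrac14S_n[H_n]+\theta^\top D\theta. \tag{8}
$$

Taking $\theta=0$ and using (7) proves the first bound.

For the second, (7), (8), and $H_n\ge0$ give $\mathbb E_\theta\exp(\theta^\top D\theta)\le\exp(\overline L_n)$. Since $\lambda_nI\preceq\widehat\Sigma_n\preceq(\lambda_n+n)I$ and $\lambda_n\ge1$, the matrix $W=(\lambda_n\widehat\Sigma_n^{-1})^{1/2}$ has eigenvalues in $[(n+1)^{-1/2},1]$. It therefore maps the ball into itself. Restrict the integral to this image, change variables, and apply Jensen's inequality with $\mathbb E_\theta[\theta\theta^\top]=I/(d+2)$:

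$$
\exp(\overline L_n)\ge\det(W)\,\mathbb E_\theta\exp(\theta^\top WDW\theta)
\ge(n+1)^{-d/2}\exp\left(\frac{\lambda_n\operatorname{tr}(D\widehat\Sigma_n^{-1})}{d+2}\right).
$$

As $\log(n+1)\le\overline L_n$ and $\lambda_n\ge d\overline L_n$, we get $\operatorname{tr}(D\widehat\Sigma_n^{-1})\le(d+2)^2/(2d)\le9d/2$. Finally, $\widehat G\preceq\widehat\Sigma_n$ gives

$$
\alpha_n^{-2}S_n[\widehat b_n^2]=\operatorname{tr}(G\widehat\Sigma_n^{-1})
=4\operatorname{tr}(D\widehat\Sigma_n^{-1})+2\operatorname{tr}(\widehat G\widehat\Sigma_n^{-1})\le18d+2d. \qquad\square
$$

Put $\overline b_n(s):=\max_z\widehat b_n(s,z)$. A maximum of $J$ nonnegative numbers is at most $J$ times their mean. Thus (6) and Lemma 3 imply that, on $\mathcal E$,

$$
\sum_{i=0}^{n-1}\mathbb E_{p_i}e_n^2\le8J\overline L_n,\qquad
\sum_{i=0}^{n-1}\mathbb E_{p_i}\overline b_n^2\le20Jd\alpha_n^2. \tag{9}
$$

### 4.2 The bonus dominates the predicted error

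The next statement contains Theorem 8 of the source paper.

**Proposition 5 (Two-sided envelope).** *On $\mathcal E$, for every $n$, we have $\widehat P_ne_n\le\widehat b_n$ pointwise, and (5) holds for every stationary joint policy.*

*Proof.* Let $u=\sum_s\widehat\mu_n(s)e_n(s)$. Then $\widehat P_ne_n=\widehat\phi_n^\top u$ and $\|u\|_2^2\le d$. By Lemma 3, (6), and (4),

$$
\|u\|_{\widehat\Sigma_n}^2=\widehat S_n[(\widehat P_ne_n)^2]+\lambda_n\|u\|_2^2\le4J\overline L_n+d\lambda_n\le\alpha_n^2 .
$$

Cauchy–Schwarz now gives $\widehat P_ne_n\le\widehat b_n$.

By (2) and (9), $n(1-\gamma)\mathbb E_{d_0}e_n^2\le8J\overline L_n$, so $\mathbb E_{d_0}e_n\le\zeta_n$. Apply Lemma 1 with $P'=\widehat P_n$ and $\bar c=1-\gamma$, and split off time zero:

$$
|v^\kappa_{P^\star,r}-v^\kappa_{\widehat P_n,r}|\le v^\kappa_{\widehat P_n,e_n}
=\mathbb E_{d_0}e_n+\gamma\,v^\kappa_{\widehat P_n,\widehat P_ne_n}
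\le\zeta_n+v^\kappa_{\widehat P_n,\widehat b_n}. \qquad\square
$$

### 4.3 A scalar potential passes from earlier policies to the current one

The bounds in (9) concern earlier occupancies, whereas the certificate depends on $p_n$. The following deterministic lemma connects them.

**Lemma 6 (Scalar potential).** *Let $\lambda\ge1$ and $R\ge0$. Suppose that $g_1,\dots,g_N:\mathcal S\to\mathbb R$ satisfy*

$$
\lambda d\|g_n\|_\infty^2+\sum_{i=1}^{n-1}\mathbb E_{p_i}g_n^2\le R^2\qquad\text{for all }n\le N.
$$

*Then $\sum_{n=1}^N\mathbb E_{p_n}g_n\le R\sqrt{2dN\log(1+N/(d\lambda))}$.*

*Proof.* The rows $P^\star(\cdot\mid x)$ span a space of dimension $k\le d$. Choose $k$ rows whose determinant, in a fixed basis of that space, has the largest absolute value. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$, so it is entrywise at most their sum. Hence $\sum_s\max_xP^\star(s\mid x)\le d$. Normalizing the upper bound in (2) yields a probability vector $w$ with $p_n\le d\,w$ for all $n$.

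Restrict all sums to the support of $w$, and put $A_n=\lambda d\,w+\sum_{i=1}^{n-1}p_i$. Then $p_n\le d\,w\le A_n$. Use $u\le2\log(1+u)$ on $[0,1]$, telescope, and apply Jensen's inequality:

$$
\sum_{n,s}\frac{p_n(s)^2}{A_n(s)}
\le2d\sum_sw(s)\sum_{n=1}^N\log\frac{A_{n+1}(s)}{A_n(s)}
=2d\sum_sw(s)\log\frac{A_{N+1}(s)}{\lambda d\,w(s)}
\le2d\log\Big(1+\frac N{d\lambda}\Big).
$$

The hypothesis gives $\sum_{n,s}A_n(s)g_n(s)^2\le NR^2$. Cauchy–Schwarz over the pairs $(n,s)$ finishes the proof. □

### 4.4 The main theorem and its interaction cost

As in the source paper, define

$$
\ell_N:=1+\log\Big(1+\frac N{d\lambda_1}\Big),\qquad
\mathfrak K_{d,J,\gamma}:=\frac{d\sqrt{J(J+d^2)}}{1-\gamma}+\frac{\gamma(J+d^2)}{(1-\gamma)^2}.
$$

**Theorem 7 (Theorem 9 of the source paper, with explicit constants).** *Suppose Assumptions A and B and condition (3) hold. With probability at least $1-\delta/2$, for every $N\ge1$,*

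$$
\mathrm{Gap}(\widehat\pi,\widehat\nu)\le\min_{n\le N}\widehat\Delta_n\le\frac1N\sum_{n=1}^N\widehat\Delta_n
$$

*and*

$$
\frac1N\sum_{n=1}^N\widehat\Delta_n\le
8c_\alpha^2\,\mathfrak K_{d,J,\gamma}\sqrt{\frac{\overline L_N\ell_N}N}
+4c_\zeta\sqrt{\frac{J\overline L_N}{(1-\gamma)N}}
+\frac4N\sum_{n=1}^N\eta_n. \tag{10}
$$

*Proof.* Work on $\mathcal E$. Proposition 5 and Lemma 2 give the first display.

The bonus satisfies $\widehat b_n\le\beta:=\alpha_n/\sqrt{\lambda_n}$. This ratio does not depend on $n$ and is at most $c_\alpha\sqrt{(J+d^2)/d}$. Lemma 1, now with $P'=P^\star$ and $\bar c=\beta$, combines with (2) to give

$$
v^{\kappa_n}_{\widehat P_n,\widehat b_n}\le\frac{\mathbb E_{p_n}\overline b_n}{1-\gamma}+\frac{\gamma\beta\,\mathbb E_{p_n}e_n}{(1-\gamma)^2}.
$$

Apply Lemma 6 twice with $\lambda=\lambda_1\le\lambda_n$, checking its hypothesis by (9) and (4).

- For $g_n=\overline b_n$, the left side is at most $d\alpha_n^2+20Jd\alpha_n^2\le21Jd\alpha_N^2$.
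- For $g_n=e_n$, it is at most $d\lambda_n+8J\overline L_n\le2\alpha_N^2$.

Therefore

$$
\frac1N\sum_{n=1}^Nv^{\kappa_n}_{\widehat P_n,\widehat b_n}
\le\alpha_N\sqrt{\frac{\ell_N}N}\left(\frac{\sqrt{42}\,d\sqrt J}{1-\gamma}+\frac{2\gamma\beta\sqrt d}{(1-\gamma)^2}\right)
\le4c_\alpha^2\,\mathfrak K_{d,J,\gamma}\sqrt{\frac{\overline L_N\ell_N}N}, \tag{11}
$$

where the last step uses $\sqrt{42}\le4c_\alpha$. Average the upper bound of Lemma 2. Inserting (11) and $\sum_{n\le N}n^{-1/2}\le2\sqrt N$ gives (10). □

This is the source bound with $C=\max\{8c_\alpha^2,4c_\zeta\}$. The choice $(2,1,2,3)$ gives $C=32$.

**Corollary 8 (Corollary 10 of the source paper).** *Let $\epsilon\in(0,1]$. Suppose also that $\max_{t\le n}\tau_t\le c_\tau L_n$ for all $n$ and that $N^{-1}\sum_{n\le N}\eta_n\le\epsilon/8$. Then, with probability at least $1-\delta$, DRep-ZS returns an $\epsilon$-Nash pair after*

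$$
N=\widetilde O\left(\frac{(1+c_\tau)\,d^2J(J+d^2)\log(|\mathcal M|/\delta)}{(1-\gamma)^4\epsilon^2}\right)
$$

*rounds, using $O(N/(1-\gamma))$ environment transitions.*

Appendix A gives the calculation.

## 5 Comparison, Scope, and Extensions

Table 1 matches the two proofs step by step.

Table 1: **What each proof needs.** Lemma numbers in the middle column refer to the source paper.

| Task | Source proof | This proof |
|---|---|---|
| Crossings and change of kernel | Lemmas 5, 7, 13, 24 | The same arguments (Lemmas 1, 2) |
| Statistical event | Four supermartingale families, a sphere net, and union bounds over rounds (Lemmas 18–20) | One family and one use of Ville's inequality (Lemma 4) |
| Learned covariance | Two-sided spectral comparison, then a trace bound (Lemmas 20, 25) | The trace bound alone (Lemma 4) |
| Envelope | Shifted population law, learned-model one-step-back inequality (Lemma 23), and change of covariance | A pointwise bound in the empirical covariance (Lemma 3, Proposition 5) |
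| Summation | True-model one-step-back inequality and matrix potential (Lemmas 22, 26, 27) | A dominating measure and a scalar telescoping sum (Lemma 6) |

**Other exploration rules.** Lemma 4, Proposition 5, and (11) use only that $\kappa_n$ is a stationary joint policy determined by the first $n$ rounds. They therefore also cover the source paper's Theorem 11. There the learner outputs an $\eta_n^0$-accurate saddle pair of $(\widehat P_n,r)$ and explores with a policy $\kappa_n$ satisfying

$$
\max_\kappa v^\kappa_{\widehat P_n,\widehat b_n}\le\overline U_n\le v^{\kappa_n}_{\widehat P_n,\widehat b_n}+\varepsilon_n^U .
$$

By (5) and (1), the gap of that pair is at most $2\overline U_n+2\zeta_n+2\eta_n^0$. By (11), the average of these certificates obeys (10) with its last term replaced by $\frac2N\sum_n(\varepsilon_n^U+\eta_n^0)$.

**Limits.** We do not improve the order of the bound, and we do not claim that the smaller constants make it informative at practical budgets. The source paper's separation examples and general-sum extension are separate results that we do not treat.

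## 6 Conclusion

The DRep-ZS guarantee does not require a spectral comparison of empirical and population covariances. Validity follows from the two-step likelihood at the observed contexts. Decay follows from one trace bound and the rank of the true kernel.

## A Counting Rounds and Transitions

*Proof of Corollary 8.* The planning term in (10) is at most $\epsilon/2$. Since $J+d^2\le2d^2J$,

$$
\sqrt{\frac J{1-\gamma}}\le\mathfrak K_{d,J,\gamma}\le\frac{3d\sqrt{J(J+d^2)}}{(1-\gamma)^2}.
$$

Put $\Lambda=1+\log(c_0|\mathcal M|/\delta)$. Then $\ell_N\ge1$ and $\overline L_N\ell_N\le(1+c_\tau)\Lambda(1+\log(N+1))^2$. The other two terms of (10) therefore total at most $\epsilon/2$ once

$$
N\ge K(1+\log(N+1))^2,\qquad
K:=\frac{36(8c_\alpha^2+4c_\zeta)^2(1+c_\tau)\,d^2J(J+d^2)\,\Lambda}{(1-\gamma)^4\epsilon^2}.
$$

This holds for some $N=O(K\log^2K)$.

Let $T_n$ be the length of the $n$-th roll-in. For real $t\ge0$, we have $\Pr(T_n>t\mid\mathcal F_{n-1})\le\gamma^t\le\exp(-(1-\gamma)t)$. Hence $\mathbb E[\exp((1-\gamma)T_n/2)\mid\mathcal F_{n-1}]\le2$. By Markov's inequality, with probability at least $1-\delta/2$, the total number of transitions satisfies

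$$
2N+\sum_{n=1}^NT_n\le2N+\frac{2\big(N\log2+\log(2/\delta)\big)}{1-\gamma}.
$$

The right side is $O(N/(1-\gamma))$ because $N\ge\Lambda\ge\log(2/\delta)$. Intersecting this event with $\mathcal E$ proves both claims. □
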